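# The Worst-Case Price of Informational Rewards in Sense-Then-Act POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Informational rewards pay an agent for learning about an encoding of the hidden state. When the agent cannot learn everything, their success depends on the encoder. We determine how good the encoder can be. We study agents that first sense and then act, with Shannon or squared-error bonuses and exact decoders. Suppose that task rewards lie in $[0,1]$, that the reward matrix has rank at most $d$, and that an omniscient agent always earns $1$. An explorer that maximizes the bonus of an information-bottleneck encoder can lose a factor $\Omega(d)$ in return, which is the worst case of not exploring at all. We construct an encoder from the reward matrix alone that loses only $O(d^{2/3})$. We then show that no encoder of the hidden state improves on this order, even if it is chosen with full knowledge of the sensors. More precisely, when return $v$ is attainable, the best possible guarantee is $\Theta(\max\{1/d,\ v^{3/2}/\sqrt d\})$. In one of our examples, a sensor solves the task with certainty, yet every nontrivial encoder strictly prefers a sensor that succeeds with probability $O(1/\sqrt d)$.

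## 1. Introduction

An agent often has to act before it has resolved its uncertainty. A technician, for example, may have time for one diagnostic test before choosing a part to replace. Learning which test to run from successful repairs alone is slow. If the true fault is known during training, we can instead reward each test for what it reveals about the fault. DREAM (Liu et al., 2021) and PROBE (Xie et al., 2024) take this approach. They encode the hidden state, remove irrelevant detail with an information bottleneck, and reward information about the encoding.

When exploration can recover the whole encoding, this is enough. Otherwise the bonus must rank tests that each reveal only part of it, and it may rank them wrongly. A natural response is to look for a better encoder. Encoders may be stochastic, high-dimensional and tailored to the task, so one might expect some encoder to align information with return.

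We measure how far this response can go. The *price* of a bonus is the worst-case ratio between the best attainable return and the return of an explorer that maximizes the bonus. Consider sense-then-act tasks with rewards in $[0,1]$ and reward rank at most $d$, in which an omniscient agent always earns $1$. With exact decoders, we prove the following.

| Encoder of the hidden state | Worst-case price |
|---|---|
| Information bottleneck | $\Theta(d)$ |
| The encoder of Section 4.2 | $O(d^{2/3})$ |
| Any encoder, even one tailored to the sensors | $\Omega(d^{2/3})$ |

Our main contribution is the last row. Together with the second, it shows that the bottleneck can be improved by a factor of order $d^{1/3}$ and no more. Our upper and lower bounds in fact match at every level of attainable and omniscient return. We also show that the lower bound persists when task reward is added to the objective, provided the scaled bonus exceeds the optimal return by a constant factor.

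## 2. Related Work

Liu et al. (2021) prove that DREAM is optimal in ergodic problems when exploration is long enough to recover all task-relevant information. Xie et al. (2024) extend the bonus to changing hidden states and analyze the regret of an idealized variant that uses the privileged information without an encoder. Other work studies the sample and computational cost of learning with privileged states (Lee et al., 2023; Cai et al., 2024). We study the objective itself under limited sensing, so the losses we find do not shrink with more data.

It is well known that choosing experiments by information (Lindley, 1956) differs from choosing them by decision value (Blackwell, 1953). The closest precursor of our lower bound is the *less noisy* order of Körner & Marton (1977). They show that one channel can carry more information than another about every auxiliary variable without being able to simulate it. Makur & Polyanskiy (2018) characterize this order by $\chi^2$-divergence, and Rauh et al. (2017) give small decision problems in which information and value disagree. Golovin et al. (2010) show failures of greedy information gain. Viteri et al. (2026) use statistical deficiency to assess the evidence collected by maximizers of intrinsic objectives. To our knowledge, earlier work does not determine the loss after optimizing over encoders. Scoring rule design (Li et al., 2022) also optimizes a reward for information, but its aim is to incentivize effort.

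We borrow several tools. Our encoder uses the theorem of Kiefer & Wolfowitz (1960), which is familiar from linear bandits (Lattimore et al., 2020). Limited independence from polynomials is due to Joffe (1974). The first step of Lemma C.2 is a standard soft-covering argument (Hou & Kramer, 2013). The product rule in Lemma C.1 follows the usual tensorization proof for the less noisy order (Polyanskiy & Wu, 2017). Reporting one random hash bit is a device from local privacy (Bassily & Smith, 2015).

## 3. Preliminaries and Problem Setup

A *task* consists of finite sets $\mathcal S$ and $\mathcal A$, a full-support prior $\mu$ on $\mathcal S$, and a nonzero reward matrix $r:\mathcal S\times\mathcal A\to[0,1]$. The *rank* of the task is the rank of $r$, which is at most $\min\{|\mathcal S|,|\mathcal A|\}$.

A *sensor* $W$ is a channel from the hidden state $s\sim\mu$ to a reading $h$ in a finite set. The agent sees $h$ and then acts optimally, for a return of
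$$\mathcal J(W)=\mathbb E\Big[\max_a\mathbb E[r(s,a)\mid h]\Big].$$
The *omniscient return* is $\bar v=\mathbb E[\max_a r(s,a)]$. We call the task *solvable* if $\bar v=1$.

Any finite exploration phase with a fixed hidden state defines a sensor, whose reading is the history. An action may likewise stand for a whole exploitation policy. The model therefore includes finite meta-RL problems. The lower bounds of Section 5 need only a two-step POMDP, in which the agent selects a sensor and then an action.

### 3.1. Informational Rewards

With an exact decoder and an uninformative initial observation, the per-step bonuses of Xie et al. (2024, Eqns. 2 and 3) telescope to quantities of the following two forms.

1. A *Shannon reward* uses a stochastic encoder $z\sim F(\cdot\mid s)$, drawn independently of $h$ given $s$. It pays $B(W)=I(z;h)$.
2. A *quadratic reward* uses an embedding $f(s)$ in a Euclidean space. It pays the reduction in squared error, $B(W)=\mathbb E\|\mathbb E[f(s)\mid h]-\mathbb Ef(s)\|^2$.

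We call both *informational rewards*. Logarithms are natural.

### 3.2. The Price of a Reward

A *menu* is a finite set of sensors. The *price* of $B$ on a task is the supremum, over menus, of the largest return in the menu divided by the smallest return of a maximizer of $B$. Our bounds are expressed through
$$\Phi(d,v,\bar v)=\max\Big\{\frac{\bar v}{d},\ \frac{v^{3/2}}{\sqrt d}\Big\}.$$

## 4. Improving the Encoder

We first show that the bottleneck has the largest possible order of price (Section 4.1). We then give an encoder with a smaller price (Section 4.2).

### 4.1. The Price of the Bottleneck

A *bottleneck encoder* maximizes $\mathbb E[r(s,a)]-\lambda I(z;s)$ jointly with a policy $\pi(a\mid z)$. This is the encoder objective of DREAM, and that of PROBE for a single decision with an uninformative history.

**Proposition 4.1.** *For every $m\ge2$ there is a solvable task with $d=3m$ actions on which the Shannon reward of every bottleneck encoder, for every $\lambda>0$, has price at least $d/6$.*

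The proof is in Appendix A. The task can be solved in two ways, and the bottleneck keeps only the one that is cheaper to describe. The sensors support only the other. By comparison, acting with no information already earns $1/d$ on every solvable task of rank at most $d$ (Appendix B).

### 4.2. An Encoder from Optimal Design

A better encoder should represent every way of earning reward. Let $r_a\in\mathbb R^{\mathcal S}$ be the column of action $a$, and suppose the rank is at most $d$. Choose a distribution $\xi$ on actions that maximizes the determinant of $\Sigma=\sum_a\xi_ar_ar_a^\top$ on the span of the columns. The theorem of Kiefer & Wolfowitz (1960) states that $r_a^\top\Sigma^{-1}r_a\le d$ for every $a$, where the inverse is taken on that span. By Cauchy–Schwarz,
$$\langle y,r_a\rangle^2\le d\sum_{b}\xi_b\langle y,r_b\rangle^2\qquad\text{for all }y\in\mathbb R^{\mathcal S},\ a\in\mathcal A.\tag{1}$$
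We define the *design encoder* by
$$N(s)=\sum_a\xi_a\,r(s,a),\qquad f(s)=\Big(\frac{\sqrt{\xi_a}\;r(s,a)}{\sqrt{N(s)}}\Big)_{a\in\mathcal A}.\tag{2}$$
If $N(s)=0$, then (1) forces $r(s,\cdot)=0$, and we read all such ratios as $0$. The embedding spans at most $d$ dimensions. It depends on neither the prior nor the sensors, and it ignores features of the state that do not affect rewards.

**Theorem 4.2.** *Consider a task of rank at most $d$ with omniscient return $\bar v$. Let $B$ be the quadratic reward of the design encoder. For all sensors $V$ and $W$,*
$$B(W)\ge B(V)\quad\Longrightarrow\quad\mathcal J(W)\ge\Phi\big(d,\mathcal J(V),\bar v\big).$$
*There is also a Shannon reward, depending only on the task, for which this holds with $\Phi/\sqrt2$ in place of $\Phi$.*

The proof is in Appendix B.

## 5. Theoretical Limits of Informational Rewards

We now show that Theorem 4.2 is optimal up to a constant.

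**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every integer $d\ge1$ and all $0<v\le\bar v\le1$, there is a task with at most $d$ states, at most $d$ actions and omniscient return $\bar v$, together with sensors $V$ and $W$, such that*
$$\mathcal J(V)\ge v,\qquad\mathcal J(W)\le C\,\Phi(d,v,\bar v),$$
*and $B(W)\ge B(V)$ for every informational reward $B$.*

The sensors are fixed first, so the encoder may be tailored to them. Ties are not essential either. Let $V_\gamma$ give the reading of $V$ with probability $\gamma$ and a blank otherwise. Then
$$B(V_\gamma)=\gamma B(V),\qquad\mathcal J(V_\gamma)\ge\gamma\mathcal J(V).\tag{3}$$
Thus every informational reward either strictly prefers $W$ to $V_{1/2}$ or vanishes on both.

**Corollary 5.2.** *Over tasks of rank at most $d$ and omniscient return $\bar v$, the worst-case price of the best Shannon reward is $\Theta(\min\{d,\ d^{2/3}\bar v^{-1/3}\})$. The same holds for the best quadratic reward. For solvable tasks, both are $\Theta(d^{2/3})$.*

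*Proof.* Let $v$ be the best return in a menu and $w$ the return of a bonus maximizer. Theorem 4.2 gives $w\ge\bar v/d\ge v/d$ and $w^3\ge(\bar v/d)\cdot v^3/(2d)$. For the lower bound, apply Theorem 5.1 with $v=\min\{\bar v,\ \bar v^{2/3}d^{-1/3}\}$, for which $\Phi=\bar v/d$. ∎

The proof of Theorem 5.1 combines two environments.

**The plane task.** Let $q\ge16$ be a power of two. The hidden state is a uniform point of the plane $\mathbb F_q^2$. The agent names one of the $q^2+q$ lines and earns $1$ if the line contains the point. Sensor $V$ lists the points of a random line through the state. Sensor $W$ lists $q/8$ points of a random parabola, one of which is the state. Appendix C gives the exact distributions.

**Theorem 5.3.** *In the plane task, $\mathcal J(V)=1$ and $\mathcal J(W)\le18/q$. Nevertheless, $B(W)>B(V)$ for every Shannon reward whose encoding is not independent of $s$, and for every quadratic reward with a nonconstant embedding.*

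The parabola leaves fewer candidates, and we show that it is sufficiently random for every encoder to prefer it. However, a line typically covers at most two of those candidates.

**The alarm task.** With a small probability, one of $m$ faults has occurred, and the agent is paid for naming it. Sensor $V$ always names the correct fault, but names a random one when there is none. Sensor $W$ reports whether there is a fault and gives one bit about its identity. False alarms cost no return, but they dilute the information in $V$. This effect raises the exponent from the $1/2$ of the plane task to $2/3$.

**Constants.** We have not optimized $C$. For quadratic rewards, a simpler example gives a small constant.

**Proposition 5.4.** *For even $d\ge4$, the worst-case price of the best quadratic reward over solvable tasks of rank at most $d$ lies between $d^{2/3}/5$ and $d^{2/3}$.*

Appendix C contains the proofs for this section.

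## 6. Extensions

### 6.1. Adding the Task Reward

PROBE maximizes $\mathcal J+\alpha B$. Based on experiments, Xie et al. (2024, Section 6.5) advise keeping the total scaled bonus below the optimal task reward. The worst-case price changes at exactly this point. For a given menu, let $v^*$ be the largest return, let $B^*$ be the largest bonus, and put $\rho=\alpha B^*/v^*$.

**Corollary 6.1.** *Consider maximizers of $\mathcal J+\alpha B$ over a menu, with $\alpha\ge0$.*

*(a) With the design encoder on a task of rank at most $d$, they earn at least $\Phi(d,v^*,\bar v)$ for every $\alpha$.*

*(b) With any informational reward and $\rho<1$, they earn at least $(1-\rho)v^*$.*

*(c) For every $d$ and $\rho_0>1$, there is a solvable task with at most $d$ states and actions, and a two-sensor menu, on which they earn at most $Cd^{-2/3}v^*/(1-1/\rho_0)$ for every informational reward and weight with $\rho\ge\rho_0$.*

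The guarantee in (b) comes entirely from the task reward. In our examples, the bonus never favors the useful sensor at any weight.

### 6.2. Changing Hidden States

The guarantee survives a changing hidden state when rewards add over time and the bonus pays for the information held at each step.

**Corollary 6.2.** *Suppose the hidden states $s_1,\dots,s_T$ have a law that the agent cannot affect, and a sensing policy produces histories $h_t$. At each step the agent also chooses $a_t$ from $h_t$ and earns $r(s_t,a_t)$, where $r$ has rank at most $d$. Suppose these decisions and rewards do not affect the histories. Let $v$ and $\bar v$ be the optimal and omniscient returns per step. With the design encoder, every sensing policy that maximizes*
$$\sum_t\mathbb E\|\mathbb E[f(s_t)\mid h_t]-\mathbb Ef(s_t)\|^2$$
*earns at least $\Phi(d,v,\bar v)$ per step.*

When every stage must succeed, the loss instead compounds.

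**Corollary 6.3.** *Play $T$ independent copies of the plane task with $q=64$ in sequence. Give no intermediate feedback, and pay $1$ at the end if all lines are correct. The optimal return is $1$. If each stage has an informational reward with a nontrivial encoder of that stage's point, then every policy maximizing the total bonus earns at most $3^{-T}$.*

Appendix D proves these three corollaries.

## 7. Discussion

In sense-then-act tasks, the choice of encoder matters, but it cannot align information with return. On solvable tasks of rank at most $d$, optimal design reduces the worst-case price from order $d$ to order $d^{2/3}$. A further reduction requires changing something other than the encoding of the hidden state.

**Limitations and future work.** Our results are worst-case statements about exact optimization, and they do not address learning speed. The lower bounds do not cover encoders that also see the agent's actions or readings, such as PROBE-FUTURE. They also do not cover clipped bonuses, state-dependent weights on the bonus, or restricted decoders (Xu et al., 2020). The design encoder requires the reward matrix, and we have not tested it empirically.

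## Impact Statement

This work is theoretical. It indicates that high information gain should not be treated as evidence that a sensing policy supports good decisions, particularly when the important events are rare.

## A. Proof of Proposition 4.1

We write $D$ for KL divergence and $\nu W$ for the law of the reading when $s\sim\nu$. If $\nu_z$ is the posterior of $s$ given $z$, then
$$I(z;h)=\mathbb E_z\,D(\nu_zW\,\|\,\mu W).\tag{4}$$
The *hash sensor* $H$ on $[m]$ draws $\sigma$ uniformly from $\{\pm1\}^m$ and reports $(\sigma,\sigma_x)$ on input $x$.

**Lemma A.1.** *Let $u$ be uniform on $[m]$. An input $x\sim u$ can be guessed from $H$ with probability at most $2/m$. For every distribution $p$ on $[m]$, we have $D(pH\|uH)\ge\frac12\|p-u\|_2^2$.*

*Proof.* Fix $\sigma$. Each of the two readings contributes at most $1/m$ to the success probability. The probabilities that $\sigma_x=1$ under $p$ and $u$ differ by $\frac12\langle p-u,\sigma\rangle$. By Pinsker's inequality, the conditional divergence is at least $\frac12\langle p-u,\sigma\rangle^2$. Averaging over $\sigma$ gives the claim. ∎

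Let $s=(x,y)$ be uniform on $[m]\times[2m]$. Each action guesses either $x$ or $y$, and earns $1$ if correct. Fix an encoder and a policy. Let $p$ be the marginal law of the action, and put $Z(s)=\sum_ap(a)e^{r(s,a)/\lambda}$. As in rate-distortion theory (Blahut, 1972), data processing, the Gibbs variational principle and Jensen's inequality give
$$\mathbb Er-\lambda I(z;s)\le\mathbb Er-\lambda I(a;s)\le\lambda\,\mathbb E\log Z\le\lambda\log\mathbb EZ\le\lambda\log\Big(1+\frac{e^{1/\lambda}-1}{m}\Big).$$
Equality holds throughout if $z=a$ is a guess of $x$ drawn with probability proportional to $e^{r(s,a)/\lambda}$. Every bottleneck encoder therefore makes all four inequalities tight.

The fourth equality forces $p$ to be supported on guesses of $x$. The third forces it to be uniform on them. The second forces the law of $a$ given $s$ to be the one just described. The first gives $I(z;s\mid a)=0$. Hence the law of $z$ given $s$ depends only on $x$, so $z$ is independent of $y$. Moreover, $I(z;x)\ge I(a;x)>0$.

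Let $V$ reveal $y$, and let $W$ apply $H$ to $x$. Then $B(V)=0$, while $B(W)>0$ by (4) and Lemma A.1. We have $\mathcal J(V)=1$. After reading $W$, the best guess of $x$ is always better than a guess of $y$, so $\mathcal J(W)\le2/m$. The price is at least $m/2=d/6$. ∎

## B. Proof of Theorem 4.2

Let $\beta=\max_a\mathbb Er(s,a)>0$ be the return without sensing. Every sensor has $\mathcal J(W)\ge\beta$, and $\mathbb EN\le\beta$.

Put $\bar r(s)=\max_ar(s,a)$. Taking $y$ to be the indicator of $s$ in (1) gives
$$\bar r(s)^2\le d\sum_b\xi_b\,r(s,b)^2\le d\,\bar r(s)N(s).$$
Thus $\bar r\le dN$, and so $\mathcal J(W)\ge\beta\ge\bar v/d$.

For the other term of $\Phi$, define
$$M(W)=\mathbb E\|\mathbb E[f\mid h]\|^2=B(W)+\|\mathbb Ef\|^2.$$

**Lemma B.1.** *Every sensor $W$ satisfies $\mathcal J(W)^3/(d\beta)\le M(W)\le\mathcal J(W)$.*

*Proof.* For each reading, Cauchy–Schwarz gives
$$\|\mathbb E[f\mid h]\|^2=\sum_a\xi_a\,\mathbb E\Big[\frac{r_a}{\sqrt N}\,\Big|\,h\Big]^2\le\sum_a\xi_a\,\mathbb E[r_a\mid h]\;\mathbb E\Big[\frac{r_a}{N}\,\Big|\,h\Big]\le\max_a\mathbb E[r_a\mid h].$$
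The last step uses $\sum_a\xi_ar_a/N\le1$. Averaging over $h$ proves the upper bound.

For the lower bound, let $a(h)$ be an optimal action and put $X=r(s,a(h))$. Apply (1) with $y(s)=\Pr(s\mid h)/\sqrt{N(s)}$, taking $y(s)=0$ where $N(s)=0$. This gives
$$\mathbb E[X/\sqrt N\mid h]^2\le d\,\|\mathbb E[f\mid h]\|^2.$$
By Jensen's inequality, $\mathbb E[X/\sqrt N]^2\le dM(W)$. Since $X\le1$, we have $\mathbb E[XN]\le\beta$. Hölder's inequality now gives
$$\mathcal J(W)=\mathbb E\big[(X/\sqrt N)^{2/3}(XN)^{1/3}\big]\le\mathbb E[X/\sqrt N]^{2/3}\,\mathbb E[XN]^{1/3}\le\big(dM(W)\beta\big)^{1/3}.\qquad∎$$

If $B(W)\ge B(V)$, then $M(W)\ge M(V)$, and therefore
$$\mathcal J(W)^2\ge\beta M(W)\ge\beta M(V)\ge\mathcal J(V)^3/d.\tag{5}$$
This proves the quadratic case.

For the Shannon case, put $g_a=r_a/\sqrt N-\mathbb E[r_a/\sqrt N]$. Choose $\eta>0$ with $\eta|g_a(s)|\le1$ for all $a$ and $s$. Let $z=(a,b)$, where $a\sim\xi$ is independent of $s$, and $b\in\{\pm1\}$ has conditional mean $\eta g_a(s)$. Given $a$ alone, $b$ is a fair sign.

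The divergence of a sign with mean $t$ from a fair sign is $\sum_{j\ge1}t^{2j}/(2j(2j-1))$, which lies in $[t^2/2,\ t^2]$. Applying this with $t=\eta\,\mathbb E[g_a\mid h]$ gives, for every sensor,
$$\tfrac12\eta^2B\le I(z;h)\le\eta^2B,$$
where $B$ is still the quadratic reward. So if $W$ has at least the Shannon reward of $V$, then $B(W)\ge B(V)/2$ and hence $M(W)\ge M(V)/2$. Thus (5) holds with an extra factor $1/2$. ∎

## C. Proofs for Section 5

Write $W\succeq V$ if
$$D(\nu W\|\mu W)\ge D(\nu V\|\mu V)\quad\text{for every distribution }\nu\text{ on }\mathcal S.$$
This is the less noisy order with the reference prior held fixed.

**Lemma C.1.** *(a) If $W\succeq V$, then $B(W)\ge B(V)$ for every informational reward.*

*(b) If $W_i\succeq V_i$ under priors $\mu_i$ for $i=1,2$, then $W_1\otimes W_2\succeq V_1\otimes V_2$ under $\mu_1\otimes\mu_2$.*

*Proof.* (a) The Shannon case follows from (4). For a scalar $f$ with mean zero, take $\nu=(1+\eta f)\mu$ with $\eta$ small. Then $\nu W$ has density $1+\eta\mathbb E[f\mid h]$ with respect to $\mu W$, so $D(\nu W\|\mu W)=\frac12\eta^2B(W)+O(\eta^3)$. Let $\eta\to0$. For a general $f$, center it and sum over coordinates.

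(b) Let $\nu$ be any law on pairs, and let $X$ be any sensor of the first coordinate, with reading $h_1$. By the chain rule,
$$D\big(\nu(X\otimes W_2)\,\|\,\mu_1X\otimes\mu_2W_2\big)=D(\nu_1X\|\mu_1X)+\mathbb E_{h_1}D(\nu_{2\mid h_1}W_2\|\mu_2W_2).$$
Replacing $W_2$ by $V_2$ cannot increase this quantity. Apply this with $X=W_1$, and then repeat with the coordinates exchanged. ∎

### C.1. The Plane Task

Let $\mu$ be uniform, and let $(s_1,\dots,s_k)$ be a random list whose entries each have law $\mu$. Its *list sensor* is defined by the following joint law. Draw the list, let $s$ be the entry at an independent uniform index, and let the reading be the list without the index.

If $\nu=(1+x)\mu$, then the reading under $\nu$ has density
$$1+Y,\qquad Y=\frac1k\sum_jx(s_j),$$
with respect to the reading under $\mu$. Here $x\ge-1$ and $\mathbb Ex=0$.

**Lemma C.2.** *Let $V$ be the list sensor of $q$ pairwise independent entries. Let $W$ be the list sensor of $k$ entries, any three or fewer of which are independent. If $2\le k\le q/5$, then $D(\nu W\|\mu W)>D(\nu V\|\mu V)$ for every $\nu\ne\mu$.*

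*Proof.* All expectations are under $\mu$ and the original laws of the lists. Put $c=k/q$.

*Step 1: an upper bound for $V$.* Pairwise independence gives $\mathbb E[Y\mid s_j]=x(s_j)/q$. By conditional Jensen,
$$D(\nu V\|\mu V)=\frac1q\sum_j\mathbb E\big[(1+x(s_j))\log(1+Y)\big]\le\mathbb E\big[(1+x)\log(1+x/q)\big].$$
Since $\mathbb E\log(1+x/q)\le0$, it follows that
$$D(\nu V\|\mu V)\le\mathbb E\big[x\log(1+x/q)\big]=\mathbb E\int_0^c\frac{x^2}{k+\tau x}\,d\tau.\tag{6}$$

*Step 2: a lower bound for $W$.* Taylor's formula and $\mathbb EY=0$ give
$$D(\nu W\|\mu W)=\int_0^1(1-\tau)\,\mathbb E\frac{Y^2}{1+\tau Y}\,d\tau.$$
Fix $\tau\in(0,1)$, and define
$$y=\frac xk,\qquad\theta_0=\frac{y}{1+\tau y},\qquad\Delta=\mathbb E\frac{y^2}{1+\tau y}.$$
Since $\theta_0=y-\tau y^2/(1+\tau y)$, we have $\mathbb E\theta_0=-\tau\Delta$. Since $y\ge-1/k$, we have $\theta_0\ge-1/(k-\tau)\ge-1$. Hence $\tau\Delta\le1$.

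Let $\theta=\theta_0+\tau\Delta$, which has mean zero. Direct expansion gives
$$\mathbb E[y\theta]=\Delta,\qquad\mathbb E[\theta^2(1+\tau y)]=\Delta+\tau^2\Delta^2.$$
Put $G=\sum_j\theta(s_j)$, and recall that $Y=\sum_jy(s_j)$. Because $1+\tau Y>0$, completing the square gives
$$\frac{Y^2}{1+\tau Y}\ge2YG-G^2(1+\tau Y).$$
Each term in the expansion of the right side involves at most three entries. If an index appears exactly once in a term, then the term has mean zero. Only terms whose indices are all equal remain, so
$$\mathbb E\frac{Y^2}{1+\tau Y}\ge k(\Delta-\tau^2\Delta^2)\ge(1-\tau)k\Delta.$$
Since $k\Delta=\mathbb E[x^2/(k+\tau x)]$, we obtain
$$D(\nu W\|\mu W)\ge\mathbb E\int_0^1(1-\tau)^2\frac{x^2}{k+\tau x}\,d\tau.\tag{7}$$

*Step 3: comparison.* For fixed $x\ge-1$, the function $g(\tau)=\tau/(k+\tau x)$ is positive and increasing on $(0,1]$. Therefore
$$\begin{aligned}\int_0^1\frac{(1-\tau)^2\,d\tau}{k+\tau x}-\int_0^c\frac{d\tau}{k+\tau x}&=\int_c^1\frac{(1-\tau)^2}{\tau}g(\tau)\,d\tau-\int_0^c(2-\tau)g(\tau)\,d\tau\\&\ge g(c)\Big(\log\frac1c-\frac32\Big).\end{aligned}$$
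This is positive because $c\le1/5$ and $\log5>3/2$. Multiply by $x^2$, take expectations, and use (6) and (7). ∎

**Proof of Theorem 5.3.** Draw $c_0,c_1,c_2$ independently and uniformly from $\mathbb F_q^2$. Fix a set $K\subset\mathbb F_q$ of size $k=q/8$. Let $V$ and $W$ be the list sensors of
$$(c_0+jc_1)_{j\in\mathbb F_q}\qquad\text{and}\qquad(c_0+jc_1+j^2c_2)_{j\in K}.$$
By polynomial interpolation, these lists have the independence required by Lemma C.2. Hence $W\succeq V$, and (4) gives the strict inequality for Shannon rewards. For quadratic rewards, pairwise independence gives $B(V)=\operatorname{Var}(f)/q$ and $B(W)=\operatorname{Var}(f)/k$, where $\operatorname{Var}(f)=\mathbb E\|f-\mathbb Ef\|^2$.

The first list always lies on a line, so $\mathcal J(V)=1$. The vectors $c_1,c_2$ are linearly dependent with probability at most $q^{-2}+q^{-1}\le2/q$. When they are independent, substituting the second list into the equation of any line gives a nonconstant polynomial in $j$ of degree at most two. The line then contains at most two entries. Thus $\mathcal J(W)\le2/k+2/q=18/q$. ∎

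### C.2. The Alarm Task

The states are $\{0\}\cup[m]$, with $\mu(0)=1-\varepsilon$ and $\mu(i)=\varepsilon/m$ for $i\in[m]$. Action $a\in[m]$ earns $1$ if $s=a$ and $0$ otherwise. On $s\in[m]$, sensor $V$ reports $s$, and sensor $W$ applies the hash sensor. On $s=0$, sensor $V$ reports a uniform element of $[m]$, and sensor $W$ reports a blank.

**Lemma C.3.** *We have $\mathcal J(V)=\varepsilon$ and $\mathcal J(W)\le2\varepsilon/m$. If $\varepsilon\le1/(9m)$, then $W\succeq V$.*

*Proof.* The returns follow from the definitions and Lemma A.1. Given $\nu$, put $t=\nu([m])$. If $t=0$, then $\nu V=\mu V$ and there is nothing to prove. Otherwise, let $p$ be $\nu$ conditioned on $[m]$, and put $\kappa=\sum_ip_i^2-1/m\in[0,1]$.

The law $\mu V$ is uniform, so
$$D(\nu V\|\mu V)=\sum_i\Big(\frac{1-t}{m}+tp_i\Big)\log\big(1+t(mp_i-1)\big)\le t\log(1+tm\kappa).$$
Here we applied Jensen's inequality separately under the uniform law and under $p$. The chain rule and Lemma A.1 give
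$$D(\nu W\|\mu W)\ge\operatorname{kl}(t,\varepsilon)+t\kappa/2,$$
where $\operatorname{kl}$ is the binary divergence.

If $tm\le1/2$, then $t\log(1+tm\kappa)\le t\kappa/2$, as required. If $tm>1/2$, then $1+tm\kappa\le3tm\le t/(e\varepsilon)$. The inequality $(1-t)\log\frac{1-t}{1-\varepsilon}\ge\varepsilon-t$ then gives
$$\operatorname{kl}(t,\varepsilon)\ge t\log\frac{t}{e\varepsilon}\ge t\log(1+tm\kappa).\qquad∎$$

### C.3. Proof of Theorem 5.1

We show that $C=7000$ suffices. If $d<1024$, use one state and one action with reward $\bar v\le1024\,\Phi$. Now let $d\ge1024$.

For an integer $1\le m\le d/1024$, to be chosen below, let $q$ be the largest power of two with $4mq^2\le d$. Then $q\ge16$ and $q>\frac14\sqrt{d/m}$.

*Case 1: $v>1/9$.* Take $m=1$, and use the plane task with rewards multiplied by $\bar v$. Then $W\succeq V$, $\mathcal J(V)=\bar v\ge v$, and
$$\mathcal J(W)\le72/\sqrt d\le1944\,v^{3/2}/\sqrt d.$$

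*Case 2: $v\le1/9$.* Take $\varepsilon=v$ and
$$m=\min\{\lfloor1/(9v)\rfloor,\ \lfloor d/1024\rfloor\}\ge\min\{1/(18v),\ d/2048\}.$$
Form the product of the alarm and plane tasks. States and actions are pairs, rewards multiply, and the prior and sensors are products. By Lemma C.1(b), $W\succeq V$. Returns multiply as well, so
$$\mathcal J(V)=v,\qquad\mathcal J(W)\le\frac{36v}{mq}\le\frac{144v}{\sqrt{md}}\le144\max\Big\{\frac{\sqrt{18}\,v^{3/2}}{\sqrt d},\ \frac{\sqrt{2048}\,v}{d}\Big\}\le6600\,\Phi.$$

It remains to raise the omniscient return from $v$ to $\bar v$. Replace the zero-reward states $\{0\}\times\mathbb F_q^2$ by $n=\lfloor d/2\rfloor$ equally likely new states of the same total mass $1-v$. On a new state, each sensor draws a uniform point $p$ and behaves as it did on $(0,p)$. Give each new state its own action, which earns $(\bar v-v)/(1-v)$ there and $0$ elsewhere. Old actions earn $0$ on new states.

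The omniscient return is now $\bar v$. There are $mq^2+n\le d$ states and $m(q^2+q)+n\le d$ actions.

Given a law $\nu$ on the modified state space, spread its mass on the new states uniformly over $\{0\}\times\mathbb F_q^2$. This preserves the law of both readings and maps the new prior to the product prior. Hence $W\succeq V$ still holds.

The returns available from old actions are unchanged. Readings do not distinguish among the new states, so the new actions add at most $(\bar v-v)/n\le3\bar v/d$. Thus $\mathcal J(V)\ge v$ and $\mathcal J(W)\le7000\,\Phi$. In both cases, Lemma C.1(a) completes the proof. ∎

### C.4. Proof of Proposition 5.4

With the design encoder, Theorem 4.2 gives $\mathcal J(W)^3\ge(1/d)\cdot\mathcal J(V)^3/d$ whenever $B(W)\ge B(V)$. This proves the upper bound.

For the lower bound, put $n=d/2$, $\varepsilon=n^{-1/3}$ and $k=\lceil n^{1/3}\rceil$. There are $n$ rare states of probability $\varepsilon/n$ each, and $n$ common states of probability $(1-\varepsilon)/n$ each. An action names either one common state or at most $k$ rare states. It earns $1$ if the hidden state is named.

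On a rare state, $V$ is the list sensor of $k$ independent uniform rare states. On a common state, it outputs an independent list with that same marginal law. Sensor $W$ reveals a rare state with probability $\varepsilon/k$ and reports a blank in all other cases.

Let $\sigma^2$ be the variance of $f$ over the rare states. Under $V$, the posterior puts mass $\varepsilon$ uniformly on the entries of the list and leaves the common states at their prior. Hence
$$B(V)=\varepsilon^2\sigma^2/k=\varepsilon\cdot(\varepsilon/k)\cdot\sigma^2\le B(W).$$
Finally, $\mathcal J(V)\ge\varepsilon$, while
$$\mathcal J(W)\le\frac{\varepsilon^2}{k}+\frac{\varepsilon k}{n}+\frac{1-\varepsilon}{n}\le\frac3n.$$
The price is at least $n^{2/3}/3>d^{2/3}/5$. ∎

## D. Proofs for Section 6

**Corollary 6.1.** For (a) and (b), let $V$ have return $v^*$ and let $W$ maximize $\mathcal J+\alpha B$.

(a) Either $B(W)\ge B(V)$, so that Theorem 4.2 applies, or $\mathcal J(W)=v^*$. In the latter case, Theorem 4.2 applied to the pair $(V,V)$ gives $v^*\ge\Phi(d,v^*,\bar v)$.

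(b) Bonuses are nonnegative, so $\mathcal J(W)\ge v^*-\alpha B^*=(1-\rho)v^*$.

(c) Take $V$ and $W$ from Theorem 5.1 with $\bar v=1$ and $v=d^{-1/3}$. Use the menu $\{V_\gamma,W\}$ with $\gamma=1-1/\rho_0$. By (3), $B^*=B(W)$ and $v^*\ge\gamma d^{-1/3}$. The objective of $W$ exceeds that of $V_\gamma$ by at least
$$\mathcal J(W)-v^*+(1-\gamma)\rho v^*\ge\mathcal J(W)>0.$$
So $W$ is the unique maximizer, and $\mathcal J(W)\le C/d\le Cd^{-2/3}v^*/\gamma$. ∎

**Corollary 6.2.** Draw $t$ uniformly from $[T]$, and regard $(t,h_t)$ as a reading of $s_t$. Discard states of probability zero. This leaves (1) valid, and (1) is the only property of $\xi$ that Appendix B uses. The resulting prior does not depend on the sensing policy, and $\mathcal J$ is the return per step. The stated bonus equals $TM$ minus a constant that does not depend on the policy. Its maximizers therefore maximize the quadratic reward of this task, and Theorem 4.2 applies. ∎

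**Corollary 6.3.** Choosing $V$ at every stage earns $1$. The point of stage $t$ is independent of the earlier history, and later stages reveal nothing more about it. Its expected bonus is therefore $p_tB_t(W)+(1-p_t)B_t(V)$, where $p_t$ is the probability of choosing $W$ at that stage. By Theorem 5.3, every maximizer has $p_t=1$ for all $t$. Given everything that precedes it, each stage then succeeds with probability at most $18/64<1/3$. ∎
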